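# Gaussian process optimization with failures: convergence when the classifier is fitted by maximum likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected feasible improvement algorithm of Bachoc, Helbert and Picheny, which optimizes a simulator that may crash. Their convergence theorem assumes that the laws of the objective and of the latent classification process are known, whereas their algorithm refits both by maximum likelihood. We prove almost sure convergence with refitting, for Matérn models of any smoothness and for every value of the true parameters. In any dimension, with anisotropic or tensorized kernels, the algorithm finds the global maximum when improvement is measured with a positive offset. This offset may be arbitrarily small or vanish slowly. Without an offset, we prove global convergence for isotropic classifiers in dimension at most three and for finite sets of classifier ranges. In the remaining cases, the algorithm optimizes over every feasible component that it enters. The main tool is a dimension-free bound on the sensitivity of Gaussian orthant probabilities.

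## 1 Introduction

Bayesian optimization maximizes an expensive function on a hypercube $\mathcal D\subset\mathbb R^d$ by fitting a Gaussian process to past evaluations. A standard choice for the next input is the maximizer of the expected improvement (EI) [10]. Under *crash constraints*, an evaluation returns a value only when the input lies in an unknown set $\mathcal A$. Otherwise, it only reports a failure.

Bachoc, Helbert and Picheny [1] model the objective by a Gaussian process $Y$ and write $\mathcal A=\{Z>0\}$ for an independent Gaussian process $Z$. They multiply the EI by the probability of success given the observed signs of $Z$. Their Theorem 1 shows that the design is almost surely dense, and hence finds the feasible maximum, when both processes have the no-empty-ball (NEB) property. That theorem uses the true means and covariances. The algorithm run in [1] replaces them by maximum likelihood estimates.

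Several other guarantees exist for a fixed model. EI without constraints is treated in [14, 3], and constraints with observed values in [16, 17]. An upper confidence bound algorithm for failures is analysed in [9].

Estimating the model can change the outcome. Locatelli [12] and Bull [8] show that EI with estimated parameters fails on some fixed functions, and Bull restores convergence by changing the variance estimator. Upper confidence bound algorithms with unknown parameters are studied in [4] and, with maximum likelihood, in [15]. We know of no convergence result for a classifier fitted by maximum likelihood from signs.

Such a classifier raises a specific difficulty. Its posterior is not Gaussian, and its parameters need not be identified by the adaptive design. It could therefore become so confident of failure in an unexplored region that the region is never visited. We bound this overconfidence, in two steps. We first show that the sensitivity of the sign likelihood to the parameters is controlled by the value of that likelihood, regardless of the sample size. We then deduce convergence, without proving that the estimators are consistent.

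Section 2 treats the sign likelihood and Section 3 the algorithm. Section 4 gives the convergence theorem, and Section 5 discusses what remains open. Appendix A contains the proofs.

## 2 The sign classifier and its likelihood

### 2.1 Covariance models

A *Matérn family* $\{k_\theta;\theta\in\Theta\}$ is given by a smoothness $\nu>0$ and a compact set of ranges $\Theta\subset(0,\infty)^d$. The correlation function $k_\theta$ has spectral density proportional to

$$
\Big(\prod_j\theta_j\Big)\Big(1+\sum_j\theta_j^2\omega_j^2\Big)^{-\nu-d/2}
\qquad\text{or to}\qquad
\prod_j\theta_j(1+\theta_j^2\omega_j^2)^{-\nu-1/2},
$$

with the same form for all $\theta$. The second form is the tensorized kernel used in [1]. The family is *isotropic* if it has the first form and $\theta_1=\dots=\theta_d$ on $\Theta$.

Let $\|\cdot\|_\theta$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k_\theta$ on $\mathcal D$. Fix $0<a<\min(\nu,1)$ and an integer $s\ge d(\nu+1/2)$. Write $[z]_a$ for the $a$-Hölder seminorm and $\|z\|_a=\max(\|z\|_\infty,[z]_a)$. The following standard properties hold uniformly on $\Theta$.

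- **(M1)** For some $\Lambda$, the kernel $e^{\Lambda|\theta-\theta'|}k_\theta-k_{\theta'}$ is positive semidefinite.
- **(M2)** A centered Gaussian process $G$ with covariance $k_\theta$ satisfies $\mathbb E\exp(c\|G\|_a^2)\le C$. In particular, $1-k_\theta(x,x')\le C|x-x'|^{2a}$.
- **(M3)** For $h\in H^s(\mathbb R^d)$, we have $\|h|_{\mathcal D}\|_\theta\le C\|h\|_{H^s}$.

Property (M1) holds because the log spectral density has bounded derivatives in $\theta$. Property (M2) follows from the theorems of Kolmogorov and Fernique. Property (M3) follows from the polynomial lower bound on the spectral density. It implies that $\|1\|_\theta\le C$, that covariance matrices at distinct points are invertible, and that the NEB property holds uniformly in $\theta$.

### 2.2 Sensitivity of the likelihood

Let $\Psi=[-B,B]\times\Theta_Z$, where $\Theta_Z$ indexes a Matérn family. For $\psi=(\mu,\theta)\in\Psi$, let $\mathbb P_\psi$ be the Gaussian law on $C(\mathcal D)$ with mean $\mu$ and covariance $k_\theta$. A *sign event* is a set

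$$
O=\{z:\mathbf 1_{z(x_j)>0}=i_j,\ j=1,\dots,n\},
$$

where $x_1,\dots,x_n$ are distinct and $i_j\in\{0,1\}$. Put $L_O(\psi)=-\log\mathbb P_\psi(O)$.

**Lemma 1.** *There is a constant $K$, independent of $n$, of the points and of the signs, such that*

$$
\big|\log(1+L_O(\psi))-\log(1+L_O(\psi'))\big|\le K|\psi-\psi'|,\qquad \psi,\psi'\in\Psi .
$$

*Proof.* See Appendix A. □

A direct comparison of Gaussian densities gives a bound that grows with $n$. Lemma 1 shows that predictable failures, however numerous, add little to the sensitivity.

## 3 Bayesian optimization with estimated parameters

### 3.1 Joint model and estimation

Let $Y$ and $Z$ be independent continuous Gaussian processes. The process $Z$ has law $\mathbb P_{\psi^*}$ for an unknown $\psi^*\in\Psi$. The process $Y$ has mean $\mu^*$ and covariance $\sigma^{*2}k_{\theta^*}$, for an unknown

$$
\pi^*=(\mu^*,\sigma^*,\theta^*)\in\mathbb R\times(0,\infty)\times\Theta_Y .
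$$

The two Matérn families may differ. We choose $a$ and $s$ valid for both.

After evaluations at $X_1,\dots,X_n$, let $O_n$ be the observed sign event and $q_n$ the number of successes. Let $M_n$ be the best successful value, with $\sup\emptyset=-\infty$.

The joint likelihood factorizes [1, Lemma 2]. Accordingly, $\hat\psi_n$ maximizes $\mathbb P_\psi(O_n)$ over $\Psi$. The estimate of $\pi^*$ is a function of the successful observations, and maximizes their Gaussian likelihood over $\mathbb R\times(0,\infty)\times\Theta_Y$. All maximizers are selected measurably.

### 3.2 Acquisition function and design

Let $m_n$ and $s_n$ be the conditional mean and standard deviation of $Y$ under the fitted model. Given a bounded deterministic sequence $\xi_n\ge0$, define

$$
\mathrm P_n(x)=\mathbb P_{\hat\psi_n}(Z(x)>0\mid O_n),\qquad
\mathrm{EI}_n(x)=s_n(x)\,\tau\!\left(\frac{m_n(x)-M_n-\xi_n}{s_n(x)}\right).
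$$

Here $\tau(t)=t\Phi(t)+\phi(t)$, with $\Phi$ and $\phi$ the standard Gaussian c.d.f. and density, and $\mathrm{EI}_n=0$ at past successes. The choice $\xi_n=0$ gives the criterion of [1]. A positive $\xi_n$ is the usual improvement offset [11].

Let $\eta_n(x)$ be the distance from $x$ to the successes, capped at $1$. Until two different successful values have been seen, the objective model cannot be fitted, and we set $\mathrm{EI}_n=\eta_n$. Almost surely, this applies only while $q_n\le1$.

Starting from a fixed set of distinct points, the algorithm selects

$$
X_{n+1}\in\operatorname*{argmax}_{x\in\mathcal D}\ \mathrm P_n(x)\,\mathrm{EI}_n(x). \tag{1}
$$

The criterion is continuous, zero at past inputs and positive elsewhere. The $X_n$ are therefore distinct.

### 3.3 Bounds on the fitted models

Let $S$ be the closure of $\{X_n;n\ge1\}$, and put

$$
\ell_n=\lceil L_{O_n}(\psi^*)+\log n\rceil+1 .
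$$

Let $\mathcal V$ be the countable collection of finite unions of open balls with rational centers and radii, including $\emptyset$. For $V\in\mathcal V$, let $q_n(V)$ count the indices $i\le n$ with $\mathbf 1_{\mathcal A}(X_i)\ne\mathbf 1_V(X_i)$. Thus $q_n(\emptyset)=q_n$. A *dyadic* radius is a number $2^{-j}$ with $j\ge0$.

In almost sure statements, the constants $c,C>0$ may depend on the sample paths.

**Lemma 2.** *There is a constant $K$ such that, almost surely, the following hold.*

1. *For all large $n$, $\ell_n\le2n$. For each $V\in\mathcal V$ and all large $n$, $\ell_n\le(q_n(V)+5)\log n$.*
2. *For each dyadic $\rho$ and all large $n$, every $x$ with no failure in $B(x,3\rho)$ satisfies*
$$
\mathrm P_n(x)\ge c\,\ell_n^{-K\rho^{-2s}\eta_n(x)^a}.
$$
3. *For all large $n$ and all dyadic $\rho\ge1/n$, every $x$ with a failure within distance $\delta$ and no success in $B(x,3\rho)$ satisfies*
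$$
\mathrm P_n(x)\le C\big(\delta^a\rho^{-s}\log n+n^{-1}\big).
$$
4. *If $\Theta_Z$ is finite, or if the classifier is isotropic and $d\le3$, then $\inf_n\mathrm P_n(x)>0$ for every $x\notin S$.*

*Proof.* See Appendix A. □

We also need bounds for the regression model. Fix a countable dense set $\mathcal D_0\subset\mathcal D$, and put $b=2a/3$.

**Lemma 3.** *Almost surely, the following hold.*

1. *For every $x\in\mathcal D_0\setminus S$, $\mathrm{EI}_n(x)\ge n^{-o(1)}$.*
2. *If $q_n\ge2$, $x\in\mathcal D$ and $U$ is a success nearest to $x$, then*
$$
|m_n(x)-Y(U)|+s_n(x)\le C\eta_n(x)^b\log n .
$$

*Proof.* See Appendix A. □

## 4 Convergence

Let $\mathcal A_0$ be the union of the connected components of $\mathcal A=\{Z>0\}$ that contain a design point.

**Theorem 1.** *Let $(X_n)$ follow (1), with both models refitted by maximum likelihood at every step. For every dimension, every pair of Matérn families and every $(\pi^*,\psi^*)$, the following hold almost surely.*

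1. *If $\xi_n>0$ and $\log\xi_n/\log n\to0$, then $(X_n)$ is dense in $\mathcal D$.*
2. *If $\Theta_Z$ is finite, or if the classifier is isotropic and $d\le3$, then $(X_n)$ is dense in $\mathcal D$ for any offsets, including $\xi_n=0$.*
3. *For any $\Theta_Z$ and any offsets, $\mathcal A_0$ is nonempty if $\mathcal A$ is, and $S\cap\mathcal A=\mathcal A_0$. Hence $M_n\to\sup_{\mathcal A_0}Y$. Moreover, $(X_n)$ is dense in $\mathcal D$ unless $Y$ attains its maximum over $\overline{\mathcal A_0}$ at a point outside $\mathcal A$.*

*Whenever the design is dense or $\mathcal A$ is connected,*

$$
M_n\longrightarrow\sup_{x\in\mathcal D,\ Z(x)>0}Y(x).
$$

*Proof.* See Appendix A. □

Part 1 allows any constant offset, however small, and also $\xi_n=e^{-\sqrt{\log n}}$. It covers the tensorized Matérn $5/2$ model of [1], with one unknown range per coordinate. The classifier and its estimator are unmodified, and no space-filling evaluations are added.

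Parts 2 and 3 apply to the original criterion. Part 3 shows that it can miss the global maximum in only one way. It must converge to the optimum of the components already found, and that optimum must lie on the failure boundary.

When the law is known, the NEB assumption of [1] can also be removed. For Gaussian processes without constraints, this was done in [3]. A short version of their telescoping argument gives the following.

**Proposition 1.** *Let $(Y,Z)$ be any random pair of continuous functions with $\mathbb E\|Y\|_\infty<\infty$, and let $\mathcal F_n$ be generated by the first $n$ observations. Suppose that $X_{n+1}$ maximizes $\mathbb P(Z(x)>0\mid\mathcal F_n)$ before the first success, and $\mathbb E[\mathbf 1_{Z(x)>0}(Y(x)-M_n)^+\mid\mathcal F_n]$ afterwards. Then $M_n\to\sup_{\mathcal A}Y$ almost surely.*

*Proof.* See Appendix A. □

This includes squared exponential kernels, dependent $Y$ and $Z$, and hierarchical priors. For hierarchical priors it covers almost every parameter value, whereas Theorem 1 covers every value.

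## 5 Conclusion

We have extended the convergence theorem of [1] to models refitted by maximum likelihood, including the sign classifier. One case is only partly resolved. With zero offset and a general continuum of classifier ranges, we have not excluded the boundary trap described in Part 3 of Theorem 1. As in the theorem of [1], orthant probabilities are taken to be exact, and the effect of their Monte Carlo approximation remains to be studied.

## A Proofs

Lemmas 2 and 3 use a classical idea from minimum complexity estimation [2]. The estimator is rounded to a finite net, and probability bounds are transferred from the fitted law to the true law through the likelihood ratio.

### Proof of Lemma 1

Interpolate linearly between the two means and between the two covariance matrices at $x_1,\dots,x_n$. Denote the interpolants by $\mu_t$ and $\Gamma_t$, and the negative log probability of the orthant by $L(t)$. Put

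$$
v=\Gamma_t^{-1/2}\mathbf 1,\qquad H=\Gamma_t^{-1/2}\dot\Gamma_t\Gamma_t^{-1/2}.
$$

By (M1) and (M3), $|v|\le C$ and $\|H\|_{\rm op}\le C|\psi-\psi'|$.

For $z\sim N(\mu_t\mathbf 1,\Gamma_t)$, let $W=\Gamma_t^{-1/2}(z-\mu_t\mathbf 1)$. Let $m$ and $\Sigma$ be its mean and covariance given $O$. We use three facts.

First, a standard Gaussian vector conditioned on a convex set has covariance at most the identity [6]. Hence $I-\Sigma$ is positive semidefinite.

Second, Jensen's inequality gives

$$
e^{|m|^2}\le\mathbb E[e^{\langle m,W\rangle}\mid O]\le e^{|m|^2/2+L(t)},
$$

so $|m|^2\le2L(t)$.

Third, an orthant is a cone. Its probability under $N(r\mu_t\mathbf 1,r^2\Gamma_t)$ is therefore independent of $r>0$. Differentiating the density at $r=1$ yields $\mathbb E[\langle W,W+\mu_tv\rangle\mid O]=n$. Consequently,

$$
\operatorname{tr}(I-\Sigma)=|m|^2+\mu_t\langle m,v\rangle\le C(1+L(t)).
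$$

Differentiating the density in $t$ now gives

$$
-\dot L(t)=\dot\mu_t\langle v,m\rangle+\tfrac12m^\top Hm-\tfrac12\operatorname{tr}\big(H(I-\Sigma)\big).
$$

By the first fact, the last trace is at most $\|H\|_{\rm op}\operatorname{tr}(I-\Sigma)$ in absolute value. Thus $|\dot L|\le C|\psi-\psi'|(1+L)$. Integration over $[0,1]$ proves the lemma. □

### Proof of Lemma 2

Condition on $Y$. Each design point is then a function of the preceding signs. The possible events $O_n$ form nested finite partitions of $C(\mathcal D)$, whose cells have positive probability. Hence, for any finite measure $\Omega$ on $C(\mathcal D)$,

$$
\Omega(O_n)/\mathbb P_{\psi^*}(O_n)\ \text{ is a nonnegative martingale with mean }\Omega(C(\mathcal D)). \tag{2}
$$

*Part 1.* There are $2^n$ cells, so the probability that $\mathbb P_{\psi^*}(O_n)<e^{-n}$ is at most $(2/e)^n$.

For fixed $V$, the signs can be recovered recursively from the set of indices counted by $q_n(V)$. So $\binom nq$ cells have $q_n(V)=q$. The probability that $\mathbb P_{\psi^*}(O_n)<n^{-q_n(V)-3}$ is thus at most

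$$
\sum_q\binom nqn^{-q-3}\le en^{-3}.
$$

The Borel–Cantelli lemma gives both claims.

*Preparation for Parts 2 and 3.* For $h\ne0$ in the RKHS of $\psi=(\mu,\theta)$, let $W_{h,\psi}$ be its normalized Paley–Wiener integral. Under $\mathbb P_\psi$, this variable is standard Gaussian and has covariance $h(x)/\|h\|_\theta$ with $Z(x)$. If $|W_{h,\psi}|\le u$ on a Borel set $E$, the Cameron–Martin formula [5] gives

$$
\mathbb P_\psi(E+th)\ge\exp\big(-|t|u\|h\|_\theta-t^2\|h\|_\theta^2/2\big)\,\mathbb P_\psi(E). \tag{3}
$$

Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $B(0,1)$ and $0$ outside $B(0,2)$. For each dyadic $\rho$, let $\mathcal H_\rho$ consist of the functions $\chi((\cdot-y)/\rho)$, with $y$ in a $\rho/2$-net of $\mathcal D$ of size at most $C\rho^{-d}$. By (M3), their RKHS norms are at most $C\rho^{-s}$. For every $x$, some $h\in\mathcal H_\rho$ equals $1$ at $x$ and vanishes outside $B(x,3\rho)$. We call it the bump at $x$.

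For a small enough $c_0>0$, (M2) shows that

$$
T_\psi(z)=e^{c_0\|z\|_a^2}+\sum_\rho\rho^{d+1}\sum_{h\in\mathcal H_\rho}e^{W_{h,\psi}(z)^2/4}
$$

has expectation under $\mathbb P_\psi$ bounded uniformly in $\psi$. For some $K_0\ge1$, and all $\lambda\ge\max(3,1/\rho)$ and $h\in\mathcal H_\rho$,

$$
T_\psi(z)\le\lambda^{d+4}\ \Longrightarrow\ \max\big(\|z\|_a,|W_{h,\psi}(z)|\big)\le K_0\sqrt{\log\lambda}. \tag{4}
$$

For each integer $\ell\ge1$, choose a $1/\ell$-net $\Psi_\ell\subset\Psi$ of size at most $C\ell^{d+1}$. Let $\tilde\psi$ be a point of $\Psi_{\ell_n}$ nearest to $\hat\psi_n$. Lemma 1 gives the following rounding property.

**(R)** If a sign event has probability at least $e^{-3\ell_n}$ under one of $\hat\psi_n$ and $\tilde\psi$, then its two probabilities are within a constant factor of each other.

Since $\hat\psi_n$ maximizes the likelihood, (R) applies to $O_n$ and gives $\mathbb P_{\tilde\psi}(O_n)\ge c\,\mathbb P_{\psi^*}(O_n)$. Now apply (2) to the finite measure

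$$
d\Omega=\sum_\ell\ell^{-d-3}\sum_{\psi\in\Psi_\ell}T_\psi\,d\mathbb P_\psi .
$$

A nonnegative martingale is almost surely bounded. Keeping only the term $(\ell_n,\tilde\psi)$, we obtain, for all $n$,

$$
\mathbb E_{\tilde\psi}[T_{\tilde\psi}\mid O_n]\le C\ell_n^{d+3}. \tag{5}
$$

Parts 2 and 3 are trivial when $x$ is one of $X_1,\dots,X_n$, so we assume that it is not. Let $h$ be the bump at $x$, with norm $\|h\|$ under $\tilde\psi$.

*Part 2.* Let $E=O_n\cap\{T_{\tilde\psi}\le\ell_n^{d+4}\}$ and $u=K_0\sqrt{\log\ell_n}$. Since $\ell_n\to\infty$, (5) gives $\mathbb P_{\tilde\psi}(E\mid O_n)\ge1/2$ for large $n$.

Every $z\in E$ is positive at the successes, so (4) gives $z(x)\ge-u\eta_n(x)^a$. Put $t=2u\eta_n(x)^a$. As $h$ is nonnegative and vanishes at all failures,

$$
E+th\subset O_n\cap\{z(x)>0\}.
$$

By (3),

$$
\mathbb P_{\tilde\psi}(Z(x)>0\mid O_n)\ge\tfrac12\,\ell_n^{-K\rho^{-2s}\eta_n(x)^a}.
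$$

For fixed $\rho$ and large $n$, the sign event $O_n\cap\{z(x)>0\}$ thus has probability at least $e^{-3\ell_n}$ under $\tilde\psi$. Property (R) transfers the bound to $\hat\psi_n$.

*Part 3.* Let $u=K_0\sqrt{\log n}$, $t=u\delta^a$ and

$$
E=O_n\cap\{T_{\tilde\psi}\le n^{d+4}\}\cap\{z(x)>0\}.
$$

The nearby failure and (4) force $0<z(x)\le t$ on $E$. Consider the sets $E-jth$ for integers $0\le j\le(tu\|h\|)^{-1}$. They are disjoint because $h(x)=1$. They lie in $O_n$ because $h$ is nonnegative and vanishes at all successes. By (3), each has probability at least $e^{-3/2}\mathbb P_{\tilde\psi}(E)$. Hence

$$
\mathbb P_{\tilde\psi}(E\mid O_n)\le e^{3/2}tu\|h\|\le C\delta^a\rho^{-s}\log n .
$$

By (5) and Part 1, $\mathbb P_{\tilde\psi}(T_{\tilde\psi}>n^{d+4}\mid O_n)\le C/n$. This proves the claimed bound under $\tilde\psi$. If $\mathrm P_n(x)\ge1/n$, property (R) transfers it to $\hat\psi_n$. Otherwise there is nothing to prove.

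*Part 4.* We first construct constants $c_\theta$, bounded above and away from zero, and a finite measure $\Omega_0$ that is at least the law of $c_\theta Z$ under every $\mathbb P_{(0,\theta)}$. For finite $\Theta_Z$, take $c_\theta=1$ and add the laws.

In the isotropic case, we quantify the known equivalence of Matérn measures [13, 18]. Choose $c_\theta$ so that the spectral density becomes

$$
f_\lambda(\omega)=(\lambda+|\omega|^2)^{-\beta},\qquad\beta=\nu+d/2,
$$

with $\lambda$ in a compact interval $J\subset(0,\infty)$. Let $G_\lambda$ be the corresponding centered law.

There is a compactly supported $g\in L^2$ with $|\hat g(\omega)|^2\asymp(1+|\omega|^2)^{-\beta}$. To obtain it, multiply the inverse Fourier transform of $(1+|\omega|^2)^{-\beta/2}$ by a nonzero smooth compactly supported function with nonnegative Fourier transform. Peetre's inequality gives both bounds.

Take any finite set of points $x_i\in\mathcal D$. The covariance matrix $\Gamma_\lambda$ is comparable, uniformly in the points, to the Gram matrix of the functions $g(\cdot-x_i)$. Moreover,

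$$
(\Gamma_{\lambda'}-\Gamma_\lambda)_{ij}=\langle g(\cdot-x_i),\,r*g(\cdot-x_j)\rangle_{L^2},
$$

where $\hat r$ is a constant multiple of $(f_{\lambda'}-f_\lambda)/|\hat g|^2$. Thus

$$
|\hat r(\omega)|\le C|\lambda-\lambda'|(1+|\omega|^2)^{-1},
$$

which is square integrable for $d\le3$. Convolution by $r$, restricted to the bounded set $\mathcal D+\operatorname{supp}g$, therefore has Hilbert–Schmidt norm at most $C|\lambda-\lambda'|$. It follows that

$$
\|\Gamma_\lambda^{-1/2}(\Gamma_{\lambda'}-\Gamma_\lambda)\Gamma_\lambda^{-1/2}\|_{\rm HS}\le C|\lambda-\lambda'|.
$$

The total variation distance between two centered Gaussian vectors is at most a universal constant times this norm [7]. Letting the points increase to a dense set gives $\|G_\lambda-G_{\lambda'}\|_{\rm TV}\le C|\lambda-\lambda'|$.

For $\lambda_1<\dots<\lambda_k$ in $J$, the maximum of the measures $G_{\lambda_i}$ then has mass at most $1+C|J|$. So $\Omega_0=\sup_\lambda G_\lambda$ is finite, as required.

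By the Cameron–Martin formula and $\|1\|_\theta\le C$, a law with constant mean in $[-B',B']$ is at most a constant times the sum of the laws with means $\pm B'$. Hence a multiple $\Omega_1$ of the sum of two translates of $\Omega_0$ is at least the law of $c_\theta Z$ under every $\psi\in\Psi$.

Apply (2) to the restriction of $\Omega_1$ to $\{\|z\|_\infty>u\}$. Its mass tends to zero as $u\to\infty$. By the maximal inequality, almost surely some $u$ makes this martingale at most $1/2$ for all $n$. Scaling preserves signs, and $\hat\psi_n$ maximizes the likelihood. Therefore, for some finite $u'$,

$$
\mathbb P_{\hat\psi_n}(\|Z\|_\infty>u'\mid O_n)\le\tfrac12\quad\text{for all }n.
$$

For $x\notin S$, choose a bump $h$ at $x$ that vanishes on $S$. Under $\mathbb P_{\hat\psi_n}$, the variable $W_{h,\hat\psi_n}$ is independent of $O_n$. The set

$$
E=O_n\cap\{\|z\|_\infty\le u',\ |W_{h,\hat\psi_n}|\le2\}
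$$

thus has conditional probability at least $1/4$. Applying (3) with $t=u'+1$ bounds $\mathrm P_n(x)$ from below, uniformly in $n$. □

### Proof of Lemma 3

Condition on $Z$, and let $U_1,U_2,\dots$ be the successful inputs. If they are finitely many, continue the sequence with unused points of $\mathcal D_0$. Then $U_{q+1}$ is a function of $Y(U_1),\dots,Y(U_q)$. The usual Gaussian conditioning formulas apply to such a design [3]. The Gaussian likelihood $\mathcal L_q(\pi)$ is the density of the first $q$ values under $\pi=(\mu,\sigma,\theta)$.

Let $\Gamma_{q,\theta}$ be the correlation matrix at $U_1,\dots,U_q$. For functions $v,w$ evaluated at these points, write $\langle v,w\rangle_{q,\theta}=v^\top\Gamma_{q,\theta}^{-1}w$. For $h$ in the RKHS, put

$$
N_q(h,\pi)=\langle h,Y-\mu\rangle_{q,\theta}/\sigma,\qquad Q_q(h,\theta)=\|h\|_{q,\theta}^2\le\|h\|_\theta^2 .
$$

Under $\pi$, $N_q$ is a martingale with conditionally Gaussian increments and predictable variation $Q_q$. For $h=k_\theta(\cdot,x)$, the conditional mean of $Y(x)$ is $m_{q,\pi}(x)=\mu+\sigma N_q$, and its conditional variance is $\sigma^2(1-Q_q)$.

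*Size of the estimates.* Let $\hat\pi=(\hat\mu,\hat\sigma,\hat\theta)$ be the estimate from $q\ge2$ values. By (M1), $q\hat\sigma^2=\min_\mu\|Y-\mu\|_{q,\hat\theta}^2$ is comparable to

$$
\min_\mu\|Y-\mu\|^2_{q,\theta^*}=\sigma^{*2}\Big(\sum_{i\le q}\varepsilon_i^2-\frac{N_q(1,\pi^*)^2}{Q_q(1,\theta^*)}\Big).
$$

The innovations $\varepsilon_i$ are independent standard Gaussians. The martingale $N_q(1,\pi^*)$ is bounded in $L^2$, and $Q_q(1,\theta)\ge1$. Hence $c\le\hat\sigma\le C$ almost surely. Also $|Y(U_1)-\hat\mu|\le\hat\sigma\sqrt q$.

*Rounding.* Take a $q^{-3}$-net of $[-q,q]\times[1/q,q]\times\Theta_Y$ of polynomial size. For large $q$, it contains a point $\tilde\pi=(\tilde\mu,\tilde\sigma,\tilde\theta)$ within $q^{-3}$ of $\hat\pi$. By (M1), this rounding changes $\langle v,w\rangle_{q,\theta}$ by at most $Cq^{-3}\|v\|_{q,\theta}\|w\|_{q,\theta}$, and the log determinant by at most $Cq^{-2}$. Since $N_q(1,\hat\pi)=0$, we get

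$$
\mathcal L_q(\tilde\pi)\ge c\,\mathcal L_q(\pi^*),\qquad N_q(1,\tilde\pi)=O(1). \tag{6}
$$

Let $\hat w$ and $\tilde w$ be the kriging weights at a point $x$. By (M1), the mean squared error of $\tilde w$ under $k_{\hat\theta}$ exceeds the optimum by at most $Cq^{-3}$. This excess equals $(\tilde w-\hat w)^\top\Gamma_{q,\hat\theta}(\tilde w-\hat w)$. The Cauchy–Schwarz inequality and $|\tilde w^\top\mathbf 1|\le C$ then give

$$
\|m_{q,\tilde\pi}-m_{q,\hat\pi}\|_\infty\le C/q. \tag{7}
$$

*Change of measure.* For $\pi$ in the net, consider the statistics

$$
\exp\big([m_{q,\pi}]_a/\sigma\big)\qquad\text{and}\qquad\exp\big(t(N_q-N_j)-t^2(Q_q-Q_j)/2\big).
$$

Here $1\le j\le q$ and $t$ is an integer with $|t|\le q$. The function $h$ is either $1$ or $k_\theta(\cdot,x)$, with $x$ among the first $q$ points of $\mathcal D_0$.

Each such statistic $T$ has $\mathbb E_\pi T\le C$. For the first, this follows from Jensen's inequality and (M2). The others are exponential martingales. Therefore

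$$
\mathbb E_{\pi^*}\big[T\,\mathcal L_q(\pi)/\mathcal L_q(\pi^*)\big]\le C .
$$

There are polynomially many pairs $(\pi,T)$. By Markov's inequality, the Borel–Cantelli lemma and (6), there is $K$ such that, for large $q$, all these statistics at $\tilde\pi$ are at most $q^K$.

*Part 2.* We have obtained $[m_{q,\tilde\pi}]_a\le C\log q$ for large $q$. Also $[m_{q,\hat\pi}]_a\le C\sqrt q$ for every $q\ge2$, because $m_{q,\hat\pi}-\hat\mu$ has RKHS norm $\hat\sigma\sqrt q$. With $q=q_n$ and $\eta=\eta_n(x)$, (7) yields

$$
|m_n(x)-Y(U)|\le C\eta^a\log q+C\min(q^{-1},\sqrt q\,\eta^a)\le C\eta^{2a/3}\log q .
$$

Finally, (M2) gives $s_n(x)\le C\eta^a$.

*Part 1.* If $q_n$ is bounded, then $\mathrm{EI}_n(x)$ is bounded away from zero. Assume therefore that $q_n\to\infty$. For $h=1$ or $h=k_\theta(\cdot,x)$, the functions $\theta\mapsto Q_q(h,\theta)$ increase with $q$ and are equicontinuous by (M1). Hence

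$$
v_j:=\sup_\theta(Q_\infty-Q_j)\longrightarrow0 .
$$

For integers $1\le t\le q$, the change of measure gives, at $\tilde\pi$,

$$
|N_q-N_j|\le\frac{K\log q}t+\frac{tv_j}2 .
$$

Taking $t=\lceil\lambda\sqrt{\log q}\rceil$ and optimizing over $\lambda>0$, we obtain

$$
\limsup_{q\to\infty}\frac{|N_q(h,\tilde\pi)-N_j(h,\tilde\pi)|}{\sqrt{\log q}}\le\sqrt{2Kv_j}. \tag{8}
$$

First take $h=1$. We have $\tilde\sigma N_j=\langle1,Y\rangle_{j,\tilde\theta}-\tilde\mu Q_j$. The first term is bounded for fixed $j$, and $Q_j\ge1$. By (6) and (8), $\limsup|\tilde\mu|/\sqrt{\log q}\le C\sqrt{v_j}$. Letting $j\to\infty$ gives $\tilde\mu=o(\sqrt{\log q})$.

Next take $h=k_{\tilde\theta}(\cdot,x)$. For fixed $j$, we have $N_j=O(1+|\tilde\mu|)$. So (8) and (7) give $m_{q,\hat\pi}(x)=o(\sqrt{\log q})$.

The threshold $M_n+\xi_n$ is bounded, and $s_n(x)\ge c$ by (M3). Since $\tau$ is increasing and $\tau(-t)\ge ce^{-t^2}$ for $t\ge0$, we conclude that $\mathrm{EI}_n(x)\ge q_n^{-o(1)}\ge n^{-o(1)}$. □

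### Proof of Theorem 1

We work on the event where Lemmas 2 and 3 hold.

*Step 1: the criterion is polynomially small infinitely often.* Among $X_{m+1},\dots,X_{2m}$, two points are within distance $Cm^{-1/d}$. Hence, for infinitely many $n$, $X_{n+1}$ is within $\delta=Cn^{-1/d}$ of an earlier point. For such $n$, choose a dyadic $\rho\asymp n^{-a/(2sd)}$. By Lemma 3(2), $\mathrm{EI}_n\le C\eta_n^b\log n$.

If $B(X_{n+1},3\rho)$ contains a success, the criterion at $X_{n+1}$ is at most $C\rho^b\log n$. Otherwise, for large $n$, the nearby point is a failure. Lemma 2(3) then bounds the criterion by $Cn^{-a/(2d)}\log^2n$. With $\gamma=ab/(4sd)$, we conclude that

$$
\max_x\mathrm P_n(x)\mathrm{EI}_n(x)\le n^{-\gamma}\quad\text{for infinitely many }n. \tag{9}
$$

*Step 2: sufficient conditions for density.* If $S\ne\mathcal D$, there is a point $x\in\mathcal D_0\setminus S$. By (9) and Lemma 3(1), it cannot satisfy $\mathrm P_n(x)\ge n^{-o(1)}$. Lemma 2(4) therefore proves Part 2 of the theorem.

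If $q_n(V)\le n^{o(1)}$, then Lemma 2(1) gives $\ell_n\le n^{o(1)}$, and Lemma 2(2) gives $\mathrm P_n(x)\ge n^{-o(1)}$. Hence

$$
q_n(V)\le n^{o(1)}\text{ for some }V\in\mathcal V\quad\Longrightarrow\quad S=\mathcal D. \tag{10}
$$

In particular, $S\ne\mathcal D$ implies $q_n\to\infty$.

*Step 3: spacing of the successes.* Suppose that $S\ne\mathcal D$. Lemmas 2(2) and 3(1), applied at a point of $\mathcal D_0\setminus S$, bound the maximum of the criterion from below by $n^{-C}$. So $\mathrm{EI}_n(X_{n+1})\ge n^{-C}$ for large $n$.

Let $U$ be an earlier success nearest to $X_{n+1}$. Let $w=C\eta_n(X_{n+1})^b\log n$ be the bound of Lemma 3(2). If $M_n+\xi_n-Y(U)\ge w(1+\log n)$, then $\tau(-t)\le\phi(t)$ gives $\mathrm{EI}_n(X_{n+1})\le w\,\phi(\log n)$. This is eventually smaller than every power of $1/n$. Therefore, for all large $n$,

$$
M_n+\xi_n-Y(U)\le C\eta_n(X_{n+1})^b\log^2n. \tag{11}
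$$

*Step 4: Part 1.* Suppose that $S\ne\mathcal D$. The left side of (11) is at least $\xi_n$, so $\eta_n(X_{n+1})\ge n^{-o(1)}$. For each $\kappa>0$, the successes up to time $n$ are thus $n^{-\kappa}$-separated, apart from a fixed finite number. Packing gives $q_n\le C_\kappa n^{\kappa d}$. This contradicts (10) with $V=\emptyset$.

*Step 5: Part 3.* If no success occurs, (10) makes the design dense. The open set $\mathcal A$ is then empty.

Let $x_0\in S\cap\mathcal A$, and choose a dyadic $\rho$ with $B(x_0,4\rho)\cap\mathcal D\subset\mathcal A$. Choose $0<r\le\rho$ with $K\rho^{-2s}(2r)^a\le\gamma/3$.

Suppose that $B(x_0,r)$ contains a point $x\in\mathcal D_0\setminus S$. There is no failure in $B(x,3\rho)$. Also $\eta_n(x)\le2r$ for large $n$, since $x_0$ is in the closure of the successes. Lemmas 2(2) and 3(1) give

$$
\mathrm P_n(x)\mathrm{EI}_n(x)\ge c\,n^{-2\gamma/3}
$$

for large $n$, which contradicts (9).

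So $S\cap\mathcal A$ is both open and closed in $\mathcal A$, and is therefore a union of components. Components of $\mathcal A$ are open, so each one that meets $S$ contains a design point. Hence $S\cap\mathcal A=\mathcal A_0$. By continuity, $M_n\to M_\infty=\sup_{\mathcal A_0}Y$.

Finally, suppose that $S\ne\mathcal D$ and that all maximizers of $Y$ over $\overline{\mathcal A_0}$ lie in $\mathcal A$. For some $\epsilon>0$, the compact set

$$
\{x\in\overline{\mathcal A_0}:Y(x)\ge M_\infty-3\epsilon\}
$$

lies in $\mathcal A$. Cover it by some $V\in\mathcal V$ with $V\cap\mathcal D\subset\mathcal A$.

Every point counted by $q_n(V)$ is a success with value below $M_\infty-3\epsilon$. Let $X_{n+1}$ be such a point, with $n$ large, and let $U$ be as in Step 3. If $Y(U)>M_\infty-2\epsilon$, uniform continuity of $Y$ gives $\eta_n(X_{n+1})\ge c$. Otherwise, the left side of (11) is at least $\epsilon$. In both cases,

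$$
\eta_n(X_{n+1})\ge c(\log n)^{-2/b}.
$$

Packing gives $q_n(V)\le C(\log n)^{2d/b}$, which contradicts (10). This proves Part 3.

If the design is dense or $\mathcal A$ is connected, then $\mathcal A_0=\mathcal A$. The last assertion of the theorem follows. □

### Proof of Proposition 1

Let $t_1$ be the time of the first success, and fix $x\in\mathcal D_0$. For every $n$ after the initial design, the selection rule gives

$$
\mathbb P(t_1=n+1)\ge\mathbb P(t_1>n,\ Z(x)>0)\ge\mathbb P(t_1=\infty,\ Z(x)>0).
$$

The left side is summable, so the right side is zero. Thus $\mathcal A=\emptyset$ almost surely on $\{t_1=\infty\}$.

Similarly, with $M_\infty=\lim M_n$ and for large $n\ge k$,

$$
\mathbb E\big[\mathbf 1_{t_1\le k}(M_{n+1}-M_n)\big]\ge\mathbb E\big[\mathbf 1_{t_1\le k}\mathbf 1_{Z(x)>0}(Y(x)-M_\infty)^+\big].
$$

The left sides sum to at most $2\mathbb E\|Y\|_\infty$, so the right side is zero. Hence, almost surely on $\{t_1<\infty\}$, we have $Y\le M_\infty$ on $\mathcal A\cap\mathcal D_0$. Continuity extends this inequality to $\mathcal A$. □
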